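# The Cost of Minimizing Expected Time in the Travelling Agent Problem with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent tries a task at one site after another until it succeeds. Successes are independent, latencies are constant, and each site has a deadline. Moizumi and Cybenko computed a tour of maximum success probability in pseudo-polynomial time and asked whether the expected time can also be minimized. We show that this is strongly NP-hard, and then study how long it takes to approximate.

Let $B$ be the sum of the integer visiting times and fix $0\le\theta<1$. The least expected time among tours of maximum success probability can be approximated within a factor $2^{(\log B)^\theta}$ in time $2^{O((\log B)^{2-\theta})}$ times a polynomial. Our main result is that the exponent $2-\theta$ cannot be lowered, assuming that 3SAT on $N$ variables has no $O(2^{N^{1-\eta}})$ time algorithm for any $\eta>0$. In particular, under this assumption no pseudo-polynomial algorithm achieves a constant factor. When all sites must be visited, the factor $2^{(\log B)^\theta}$ is unattainable in polynomial time unless P = NP, even with only two distinct probabilities.

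## 1 Introduction

Imagine hunting for a spare part late in the afternoon, in a town whose shops close at different hours. You know how likely each shop is to have the part and how long a visit takes. Your first concern is to have the best possible chance of finding it. Your second is to get home early. A promising shop that stays open late is worth trying soon, but every such detour uses time needed for the shops that are about to close.

Moizumi and Cybenko [MC] studied this situation for mobile software agents, with servers in place of shops. With constant latencies and no deadlines, they minimize the expected time by sorting. With deadlines, they maximize the probability of success by pseudo-polynomial dynamic programming [MC, Theorem 7]. They observe that the resulting tour need not have minimal expected time, and they leave its minimization open, even in pseudo-polynomial time. We formulate their question as follows.

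> **The Expected Time Problem with Deadlines** – There are $n$ sites and a home site. Site $i$ has a compute time $t_i$, a deadline $D_i$ and an independent probability of success $p_i$. The latency between any two sites is $l$. The agent follows a sequence of distinct sites, and goes home at its first success or at the end of the sequence. Among the sequences that meet their deadlines and have maximum probability of success, find one of least expected time.

Three comments help to place the problem.

- Some requirement on the success probability is needed, since otherwise the agent would stay at home. Our main lower bound persists if the failure probability may be approximated as well (Section 3.4).
- The question in [MC] can also be read as asking for the best order of a *prescribed* set of sites. When $0<p_i<1$, this is the special case in which all sites can be visited on time. Theorems 1 and 7 give negative answers for that reading.
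- Ratios and running times are measured by $B=\sum_i(t_i+l)$, the quantity that governs the algorithm of [MC]. We write $|I|$ for the input length, so pseudo-polynomial time means $(B|I|)^{O(1)}$. Logarithms are to base 2.

The closest classical problem arises when exactly one of the prescribed sites holds the item. The expected time is then a weighted sum of completion times. With deadlines this is NP-hard [LRB], but it has constant-factor approximations in polynomial time [BP, CMSV]. Theorem 7 shows that independent successes behave very differently. Independent successes are also the subject of sequential testing, surveyed in [U]. There, Agnetis, Hermans, Leus and Rostami [AHLR] prove NP-hardness for parallel testers with one common deadline. We know of no earlier approximation bounds, upper or lower, for the problem above.

Section 2 proves strong NP-hardness and gives an approximation algorithm, using standard techniques. Section 3 contains the main result, a matching lower bound under a hypothesis on the complexity of 3SAT. Section 4 treats prescribed sites, and Section 5 concludes.

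## 2 The Expected Time Problem

**Assumption 1** *All latencies equal an integer $l\ge0$, the $t_i$ are positive integers, and the $p_i$ are rational.*

This assumption holds throughout. Call $a_i=t_i+l$ the *time* of site $i$, and put $q_i=1-p_i$. A *tour* is a sequence $T=\langle i_1,\dots,i_h\rangle$ of distinct sites. It is *feasible* if every completion time $a_{i_1}+\dots+a_{i_j}$ is at most $D_{i_j}$. A deadline $D_0$ at the home site is absorbed by replacing $D_i$ with $\min(D_i,D_0-l)$.

The failure probability of $T$ is $\prod_j q_{i_j}$, and its expected time is
$$C_T=l+\sum_{j=1}^h a_{i_j}\prod_{s<j}q_{i_s}. \tag{1}$$
A feasible tour of minimum failure probability is called *reliable*. Let OPT be the least expected time of a reliable tour. An algorithm has *ratio* $\rho$ if it returns a reliable tour with $C_T\le\rho\cdot\mathrm{OPT}$. To exclude trivial cases, we suppose that $B\ge2$ and that the empty tour is not reliable.

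The exact problem is settled by a familiar argument. For small probabilities, (1) is nearly a weighted sum of completion times, so the method of [LRB] applies.

**Theorem 1** *The Expected Time Problem with Deadlines is strongly NP-hard, even if $l=0$ and every reliable tour visits all sites.*

**Proof** – Take a 3-Partition instance [GJ] with numbers $x_1,\dots,x_{3m}$, each strictly between $S/4$ and $S/2$, of sum $mS$. Put $B=m(S+2)$ and $\delta=B^{-3}$. For each $x_i$, create a site with time $x_i$, probability $\delta x_i$ and deadline $B$. For $r=1,\dots,m$, create a separator with time 2, probability $\delta$ and deadline $r(S+2)$. Visiting the separators first is feasible, so reliable tours visit all sites.

Apply $1-\sum p_i\le\prod(1-p_i)\le1-\sum p_i+\frac12(\sum p_i)^2$ to (1). If $\sigma_T$ is the sum of the completion times of the separators, we obtain
$$C_T=B-\delta\Big(\sum_{i<j}a_ia_j-mB+\sigma_T\Big)+\xi_T,\qquad 0\le\xi_T\le\delta/2.$$
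An optimal tour therefore maximizes the integer $\sigma_T$. All separators can finish exactly at their deadlines if and only if the required partition exists. Q.E.D.

### 2.1 Approximation by Dynamic Programming

We cut the tour at geometrically spaced times and build all the pieces together, in the manner of Lawler and Moore [LM].

**Theorem 2** *For every integer $k\ge1$, the ratio $B^{1/k}$ can be achieved in time $B^{O(k)}|I|^{O(1)}$.*

Taking $k=\lceil(\log B)^{1-\theta}\rceil$ gives ratio $2^{(\log B)^\theta}$ in time $2^{O((\log B)^{2-\theta})}|I|^{O(1)}$. For $0<\varepsilon\le1$, we likewise obtain ratio $1+\varepsilon$ in time $B^{O(\varepsilon^{-1}\log B)}|I|^{O(1)}$.

**Proof** – Put $m=3k$ and $\gamma=B^{1/m}$. If $m\ge n$, enumerate all tours. Otherwise $m<n\le B$, and so $\gamma-1\ge(\ln2)/m\ge B^{-2}$.

**Step 1** – We describe the algorithm. Let $v_i$ be the largest integer in $[0,3mn]$ with $q_i\le\gamma^{-v_i/n}$. It is found by the rational comparisons $q_i^{mn}B^{v}\le1$.

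Try every integer sequence $0=y_0\le y_1\le\dots\le y_m\le B$. For each one, build $m$ segments, where segment $s$ starts at time $y_{s-1}$. Scan the sites by increasing deadline. Each site is either omitted or appended to a segment in which it meets its deadline.

The state records the total time of each segment and its sum of the $v_i$, truncated at $3mn$. For each state, keep a partial assignment of least failure probability. There are $B^{O(m)}$ sequences and states.

A final state in which every segment $s$ has time $y_s-y_{s-1}$ gives a feasible tour. Among all these tours take those of least failure probability, and return the one of least expected time.

**Step 2** – We identify a good candidate. Let $T^*$ be optimal. Let its first $s$ segments consist of the sites completed by time $\gamma^s$, and let $y_s\le\gamma^s$ be their total time. Sorting a segment by deadline preserves feasibility [J], so the algorithm reaches the final state of this assignment. The tour $T$ stored there has no larger failure probability than $T^*$, and is therefore reliable.

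**Step 3** – We compare expected times. Let $Q(\tau)$ be the product of the $q_i$ over sites that $T$ completes by time $\tau$, and define $Q^*$ similarly for $T^*$. Then $C_T=l+\int_0^{y_m}Q$ and $\mathrm{OPT}=l+\int_0^{y_m}Q^*$. We claim that
$$Q(y_s)\le\gamma Q^*(y_s)+B^{-3}.$$
If one of the first $s$ truncated sums equals $3mn$, then $Q(y_s)\le\gamma^{-3m}=B^{-3}$. Otherwise both tours have the same sum $v$ over these segments, and all $v_i$ occurring there are below $3mn$. Thus $Q(y_s)\le\gamma^{-v/n}$ and $Q^*(y_s)\ge\gamma^{-(v+n)/n}$. This proves the claim.

For $\gamma^{s-1}\le\tau<\gamma^s$ we have $Q(\gamma\tau)\le Q(y_s)$ and $Q^*(y_s)\le Q^*(\tau)$. Hence $Q(\gamma\tau)\le\gamma Q^*(\tau)+B^{-3}$. This also holds for $\tau<1$, where $Q^*(\tau)=1$. Integrating, and using $\int_0^{y_m}Q^*\ge1$, gives
$$\int_0^{y_m}Q\le\gamma^2\int_0^{y_m}Q^*+B^{-2}\le(\gamma^2+\gamma-1)\int_0^{y_m}Q^*\le\gamma^3\int_0^{y_m}Q^*.$$
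Since $\gamma^3=B^{1/k}$, the theorem follows. Q.E.D.

## 3 The Lower Bound

Lower bounds of this kind have usually been based on the Exponential Time Hypothesis. In view of its recently reported refutation (see [R]), we use the weaker hypothesis SH of [MIT], in the following form.

**Assumption 2** *There is no $\eta>0$ for which 3SAT on $N$ variables can be solved in time $O(2^{N^{1-\eta}})$.*

**Theorem 3** *Fix $0\le\theta<1$ and $\varepsilon>0$. Under Assumption 2, no algorithm for the Expected Time Problem with Deadlines has ratio $O(2^{(\log B)^\theta})$ and running time*
$$2^{(\log B)^{2-\theta-\varepsilon}}\,(B|I|)^{O(1)}.$$
*This holds even for $l=0$.*

**Outline of the proof** – We arrange that the late part of every reliable tour describes a path in a layered graph. That path determines which short sites can be moved to the early part of the tour. The early part contains long sites, called gates, of geometrically increasing times. The expected time is small only if one short site is placed before each gate, and the deadlines of the gates test the total time of these short sites.

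The path chooses values in one order and the gates test them in another. The two orders cannot be arbitrary, since among sites of equal probability the agent prefers the shortest first. However, twelve probability classes suffice to represent a routing network, and through it a general constraint problem.

### 3.1 Paths with Prefix Constraints

> **The Prefix Path Problem** – A directed graph on $H$ vertices has layers $V_0,\dots,V_{K+1}$, where $V_0$ is a single source and $V_{K+1}$ a single sink. Arcs go from one layer to the next, and some source–sink path exists. Each vertex $x$ in $V_1,\dots,V_K$ has an integer value $f(x)\in[0,Z]$, where $Z\ge1$. Each layer $u\in\{1,\dots,K\}$ has a *class* $w_u\in\{12,\dots,23\}$. A permutation $\pi(1),\dots,\pi(K)$ lists these layers so that those of any one class appear in decreasing order. Given integers $b_1,\dots,b_K\in[0,KZ]$, decide whether some source–sink path $x_0,\dots,x_{K+1}$ satisfies
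> $$\sum_{s\le r}f(x_{\pi(s)})\le b_r\qquad(1\le r\le K). \tag{2}$$

A *constraint system* will consist of $N$ variables over a domain of size $\Delta\ge2$ and constraints on pairs of variables, with each variable in at most four constraints.

Routing such a system through a small network is an idea of Marx [M]. The use of Beneš networks for this purpose is due to Curticapean, Döring, Neuen and Wang [CDNW], and Step 1 below follows their approach.

**Theorem 4** *Given a constraint system and $\nu=2^d$ with $d\ge1$, put $\beta=4\lceil N/\nu\rceil$. In time polynomial in $N$, $\nu$ and $\Delta^\beta$, one can either find that the system is unsatisfiable or construct an equivalent Prefix Path instance with*
$$K=16d\nu,\qquad H\le K\Delta^\beta+2,\qquad Z=2\Delta^\beta.$$

**Proof** – The Beneš network has nodes $(i,z)$ for $0\le i\le2d$ and $0\le z<\nu$. For $i<2d$, there are edges from $(i,z)$ to $(i+1,z)$ and to $(i+1,z\oplus2^{j(i)})$. Here $\oplus$ is bitwise exclusive or, and $j(i)$ runs through $d-1,\dots,0,0,\dots,d-1$. For any bijection between the inputs $(0,z)$ and the outputs $(2d,z)$, node-disjoint paths joining the corresponding pairs exist and can be found in polynomial time [B, L].

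**Step 1** – We route the system. Distribute the variables evenly among the inputs, and the at most $2N$ constraints evenly among the outputs. Create a packet from each variable to each constraint containing it. Every input and output has at most $\beta$ packets. By König's edge-colouring theorem, the packets split into $\beta$ matchings. Extend each matching to a bijection and route it. Every node then carries at most $\beta$ packets.

A *row* of a node is an assignment of domain values to its packets. At an input, packets of the same variable must receive the same value. At an output, the constraints placed there must be satisfied. If some node has no row, the system is unsatisfiable.

Put $Y=\Delta^\beta$. For an edge $e$ and a row at either end, read the values of the packets using $e$, in a fixed order, as a base-$\Delta$ number in $[0,Y]$. Call this number $\varphi_e$ at the tail and $\psi_e$ at the head. The system is satisfiable exactly when one row per node can be chosen with $\varphi_e=\psi_e$ for all $e$.

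**Step 2** – We build the graph. Each of the $4d\nu$ edges $e$ gives four layers. Each layer belongs to an end of $e$ and has one vertex for every row of that node.

| Layer | $e_1$ | $e_2$ | $e_3$ | $e_4$ |
|---|---|---|---|---|
| Node | tail | head | head | tail |
| Value $f$ | $\varphi_e$ | $Y-\psi_e$ | $2\psi_e$ | $2(Y-\varphi_e)$ |

Order the nodes lexicographically and number the layers node by node. Between consecutive layers of the same node, join only vertices representing the same row. Join all other consecutive layers completely, including the source and the sink. Source–sink paths now correspond to choices of one row per node.

**Step 3** – We define the bounds. List the edges in nonincreasing order of their tails, and let $\pi$ list $e_1,e_2,e_3,e_4$ for each edge in turn. Set $b_{4h-2}=3Y(h-1)+Y$ and $b_{4h}=3Yh$. For odd $r$, set $b_r=KZ$, which imposes no restriction.

The first two values of an edge sum to $Y+(\varphi_e-\psi_e)$, and all four sum to $3Y-(\varphi_e-\psi_e)$. By induction along the list, (2) holds exactly when $\varphi_e=\psi_e$ for every edge.

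**Step 4** – We define the classes. An edge from $(i,z)$ to $(i+1,z')$ has one of three types, according as $z'=z$, $z'>z$ or $z'<z$. Within a type, tails are distinct and $z'-z$ depends only on $i$. The head is therefore a strictly increasing function of the tail. Let the class of $e_j$ be determined by $j$ and the type of $e$, and number these twelve classes $12,\dots,23$. Then $\pi$ lists the layers of each class in decreasing order. Q.E.D.

### 3.2 From Paths to Tours

**Theorem 5** *Given a Prefix Path instance and an integer $R\ge2$, one can construct in polynomial time an integer $L>0$ and an instance of the Expected Time Problem with Deadlines such that $l=0$, $B\le(HZ)^{O(1)}R^{25K}$, $|I|\le B^{O(1)}$, and:*

- *if some path satisfies (2), then $\mathrm{OPT}\le(K+2)L$;*
- *otherwise $\mathrm{OPT}\ge RL$.*

**Proof** – Number the vertices $1,\dots,H$ layer by layer, and within each layer in nonincreasing order of $f$. The source is $1$ and the sink is $H$. Put
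$$E=KZ+1,\qquad A=23K^2E,\qquad W_r=\sum_{s\le r}w_{\pi(s)},\qquad U_u=\sum_{u<v\le K}w_v.$$
For $x\in V_u$ with $1\le u\le K$, put
$$a_x=w_u\big(A+(K-u)E\big)+f(x).$$
Let $S_y$ be the sum of these $a_x$ over $x\le y$, and let $L=S_H+A$. Finally, put
$$g_r=LR^{W_r+2(r-1)},\qquad G_r=g_1+\dots+g_r,\qquad M=G_K+L,$$
$$c_r=\sum_{s\le r}w_{\pi(s)}\big(A+(K-\pi(s))E\big)+b_r.$$
The sites are as follows.

| Site | Time | Failure probability | Deadline |
|---|---|---|---|
| Short site $x\in V_u$, $1\le u\le K$ | $a_x$ | $R^{-w_u}$ | $(x-1)M$ |
| Gate $r$, $1\le r<K$ | $g_r$ | $R^{-2}$ | $G_r+c_r$ |
| Gate $K$ | $g_K$ | $1/(HM)$ | $G_K+c_K$ |
| Arc $(x,y)$, $y\in V_u$ | $(y-x)M$ | $x/y$ | $(y-1)M+G_K+S_y+(U_u+1)A-1$ |

Since $K\le H$ and $W_K\le23K$, the size bounds hold.

For a set $X$ of short sites, write $a(X)$ for its total time. Write $w(X)$ for the sum of the classes of its sites, and call this its *weight*. The definitions give three facts.

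- **(i)** Always $a(X)\ge w(X)A$. If $|X|\le K$, then $a(X)<(w(X)+1)A$.
- **(ii)** We have $c_r<(W_r+1)A$ and $c_r\le L$.
- **(iii)** The gates and short sites together take less than $M$. The deadline of an arc $(x,y)$ is less than $yM$, because $S_y+U_uA\le S_H$.

**Assertion 1** – *A feasible tour is reliable exactly when it contains all gates and all short sites, and its arcs, in the order visited, form a source–sink path.*

We first show that such a tour exists. Take any path $x_0,\dots,x_{K+1}$ and visit the gates in order. Then, for $u=1,\dots,K+1$, perform *round* $u$: visit all remaining short sites $z\le x_u$, followed by the arc $(x_{u-1},x_u)$.

The gates are on time. A short site $z$ in round $u$ has $z>x_{u-1}$. By (iii), it finishes before $(x_{u-1}-1)M+M\le(z-1)M$. The arc into $x_u$ finishes at $(x_u-1)M+G_K+S_{x_u}$. So the tour is feasible.

Now let a feasible tour visit the arcs $(z_1,y_1),\dots,(z_h,y_h)$ in that order. Put $P_0=1$ and $P_j=P_{j-1}+y_j-z_j$. The $j$th arc finishes no earlier than $(P_j-1)M$, so (iii) gives $P_j\le y_j$. Therefore
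$$\frac{z_j}{y_j}=1-\frac{P_j-P_{j-1}}{y_j}\ge\frac{P_{j-1}}{P_j},\qquad\text{and so}\qquad\prod_j\frac{z_j}{y_j}\ge\frac1{P_h}\ge\frac1H. \tag{3}$$
The product equals $1/H$ exactly when $P_j=y_j$ for all $j$ and $P_h=H$. This says that the arcs form a source–sink path. All other sites have failure probabilities strictly between 0 and 1, so a reliable tour omits none of them. The assertion follows.

**Assertion 2** – *If a path $x_0,\dots,x_{K+1}$ satisfies (2), then $\mathrm{OPT}\le(K+2)L$.*

Begin the tour with
$$x_{\pi(1)},\ \text{gate }1,\ x_{\pi(2)},\ \text{gate }2,\ \dots,\ x_{\pi(K)},\ \text{gate }K,$$
and continue with the rounds above. The gates are on time by (2). The short sites in the opening finish before $M$, and the others are on time as before. The arc into $x_u$ is delayed by $\sum_{u<v\le K}a_{x_v}$, which is less than $(U_u+1)A$ by (i). Thus the tour is feasible, and hence reliable.

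Gate $r$ is reached with probability $R^{-W_r-2(r-1)}$, so it contributes exactly $L$ to (1). The short sites contribute at most $L$ together. The arcs take less than $HM$ in total and follow gate $K$, so they contribute at most 1.

**Assertion 3** – *If a reliable tour $T$ has $C_T<RL$, then its path $x_0,\dots,x_{K+1}$ satisfies (2).*

**Step 1** – We determine the opening of $T$. The deadline of gate $r$ is at most $2g_r+L\le3g_r<g_{r+1}$, so the gates are visited in order. No arc precedes gate $K$, since $M>c_K$.

Let $X_r$ be the set of short sites visited before gate $r$, with $X_0=\emptyset$. Feasibility gives $a(X_r)\le c_r$, so $w(X_r)\le W_r$ by (i) and (ii). Gate $r$ contributes $LR^{W_r-w(X_r)}$ to (1). Since $C_T<RL$, we must have $w(X_r)=W_r$.

It follows that $X_r\setminus X_{r-1}$ has weight $w_{\pi(r)}$. Any two short sites weigh more than any single one. Hence this difference consists of one site, of class $w_{\pi(r)}$.

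**Step 2** – We use the deadlines of the arcs. Put $X=X_K$ and fix $1\le u\le K$. The arc into $x_u$ finishes after $(x_u-1)M$, so all short sites $z\le x_u$ precede it. So do all gates and all of $X$. The arcs up to and including this one take exactly $(x_u-1)M$. Its deadline, together with (i), therefore gives
$$w(\{z\in X:z>x_u\})\le U_u. \tag{4}$$

**Step 3** – We show that $X$ has one site in each layer. Let $n_v=|X\cap V_v|$ and $U'_u=\sum_{v>u}n_vw_v$. Step 1 gives $U'_0=U_0$, and (4) gives $U'_u\le U_u$. Consequently
$$\sum_v n_vw_v(K-v)=\sum_{u=1}^{K-1}(U_0-U'_u)\ \ge\ \sum_{u=1}^{K-1}(U_0-U_u)=\sum_v w_v(K-v).$$
A strict inequality would give $a(X)\ge c_K-b_K+E>c_K$, which is impossible. Thus $U'_u=U_u$ for every $u$, and each layer $V_u$ contains exactly one site $z_u$ of $X$.

The layers after $V_u$ already use the whole allowance in (4). Hence $z_u\le x_u$, and our numbering gives $f(z_u)\ge f(x_u)$.

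**Step 4** – We recover (2). If layers $u<v$ have the same class, then $a_{z_v}<a_{z_u}$, because $E>Z$. Within each class, $\pi$ lists the highest layers first. Thus $z_{\pi(1)},\dots,z_{\pi(r)}$ are, class by class, the shortest sites of $X$. By Step 1, $X_r$ has the same number of sites of each class as this list. Therefore
$$\sum_{s\le r}a_{z_{\pi(s)}}\le a(X_r)\le c_r.$$
Cancelling the terms in $A$ and $E$ leaves $\sum_{s\le r}f(z_{\pi(s)})\le b_r$. Since $f(x_u)\le f(z_u)$, the path satisfies (2). Q.E.D.

### 3.3 Choice of Parameters

**Proof of Theorem 3** – Suppose that such an algorithm exists. We may assume $\varepsilon<1-\theta$.

**Step 1** – We obtain a fast algorithm for 3-colouring a graph with $N$ vertices and maximum degree four. This is a constraint system with $\Delta=3$. Put
$$\lambda=N^{1/(2-\theta)},\qquad c=\frac2{1-\theta},\qquad \log R=\lceil\lambda^\theta(\log N)^c\rceil,$$
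and let $\nu$ be the least power of two that is at least $\lambda^{1-\theta}$. Apply Theorems 4 and 5. Then $\beta=O(\lambda)$ and $K=O(\lambda^{1-\theta}\log N)$, so
$$\log B=O(\lambda+K\log R)=O\big(\lambda(\log N)^{c+1}\big).$$

Since $\theta(c+1)<c$ and $c\ge2$, both $(\log B)^\theta$ and $\log(K+2)$ are $o(\log R)$. For large $N$, the ratio of the algorithm is therefore less than $R/(K+2)$. Its tour has expected time below $RL$ exactly when the graph is 3-colourable.

The total running time is at most $2^{\lambda^{2-\theta-\varepsilon}(\log N)^{O(1)}}$, which is $O(2^{N^{1-\varepsilon/3}})$.

**Step 2** – We pass to 3SAT. We use the sparsification lemma [IPZ] with the bounds of [CIP]. Given $0<\zeta\le1$ and a 3CNF formula on $N$ variables, it produces in time $2^{\zeta N}(N/\zeta)^{O(1)}$ an equivalent disjunction of at most $2^{\zeta N}$ 3CNF formulas, each with $N(3/\zeta)^{O(1)}$ clauses.

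Take $\zeta=N^{-\delta}$ for a small constant $\delta>0$. The linear-size reductions of [GJS] turn each formula into a 3-colouring instance of maximum degree four with $N^{1+O(\delta)}$ vertices. By Step 1, all these instances can be solved in time
$$2^{O\left(N^{1-\delta}+N^{(1+O(\delta))(1-\varepsilon/3)}\right)}.$$
For sufficiently small $\delta$ this is $O(2^{N^{1-\delta/2}})$, contrary to Assumption 2. Q.E.D.

### 3.4 Extensions and Discussion

For fixed $k$, Theorem 2 is pseudo-polynomial, but the degree of the polynomial grows with $k$. The same construction explains this growth without Assumption 2.

**Theorem 6** *Achieving ratio $B^{1/k}$ is W[1]-hard with parameter $k$, even when times are written in unary.*

**Proof** – Grid Tiling on a $\kappa\times\kappa$ grid is W[1]-hard with parameter $\kappa$ [CFK, Section 14.4]. It is a constraint system with $N=\kappa^2$. Apply Theorem 4 with $\nu$ the least power of two that is at least $\max(N,2)$. Then $\beta=4$, and $K$ depends only on $\kappa$.

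Apply Theorem 5 with $R=(K+3)^2\lceil(HZ)^{1/K}\rceil$. Now $B\le K^{O(K)}\Delta^{O(1)}$, so the unary instance is constructed in fixed-parameter time. Also $B\le R^{cK}$ for an absolute integer constant $c$. With $k=2cK$ we have $B^{1/k}\le\sqrt R<R/(K+2)$, so this ratio decides the instance. Q.E.D.

Theorems 3 and 6 remain true if the algorithm may return a feasible tour whose failure probability exceeds the minimum by the same ratio that is allowed for the expected time. To see this, raise the failure probability of every arc to the power $H^2\lceil\log R\rceil$. The three assertions are unaffected, and the input length remains $B^{O(1)}$.

If the arcs of a tour do not form a source–sink path, then one of the inequalities $z_j/y_j\ge P_{j-1}/P_j$ or $1/P_h\ge1/H$ in (3) is strict. Its two sides differ by a factor of at least $1+H^{-2}$, which becomes at least $R$ after taking the power. Omitting a gate or a short site also costs a factor of at least $R$. The allowed ratio is below $R$, so the returned tour is still reliable.

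The hard instances have success probability close to one, and large gaps require this. If reliable tours fail with probability $F>0$, then (1) shows that a reliable tour of least total time has ratio $1/F$. Such a tour can be read from the dynamic programming table of [MC].

## 4 The Problem with Prescribed Sites

We now suppose that all sites must be visited, and that this is feasible. If all probabilities are equal, Smith's backward rule [S] is optimal: put last the longest site whose deadline permits it, and repeat. Indeed, exchanging that site with the last one preserves feasibility and does not increase (1). A second probability changes the situation completely.

**Theorem 7** *Fix $0\le\theta<1$. Unless P = NP, no algorithm running in time $|I|^{O(1)}$ has ratio $2^{(\log B)^\theta}$. This holds even if $l=0$, every reliable tour visits all sites, and each instance has only two distinct probabilities.*

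**Proof** – We reduce from Subset Sum with distinct positive integers $x_1>\dots>x_N$, total $J$ and target $0<S<J$. This problem is NP-complete [K]. By trying all possibilities, we may also prescribe the size $h$ of the subset, where $1\le h<N$.

**Step 1** – We construct the sites. Put $E=2J+1$ and $A=7EJ$, and let $R\ge2$ be an integer. For $u=1,\dots,N$, group $u$ contains:

- three short sites of class 2, each with time $2(A+Ex_u)$ and failure probability $R^{-2}$;
- two short sites of class 3, each with time $3(A+Ex_u)+x_u$ and failure probability $R^{-3}$.

Let $L$ be $A$ plus the total time of all groups. Put $K=3h+2(N-h)$. Let $W_r$ be the $r$th partial sum of the sequence of $3h$ twos followed by $2(N-h)$ threes. Set $c_r=(W_r+1)A-1$, except that
$$c_{3h}=6hA+6ES,\qquad c_K=6NA+6EJ+2(J-S).$$
As before, $c_r<(W_r+1)A$ and $c_r\le L$.

Gate $r$ has time $g_r=LR^{W_r+2(r-1)}$, failure probability $R^{-2}$ and deadline $G_r+c_r$, where $G_r=g_1+\dots+g_r$. The sites of group $u$ have the common deadline
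$$D_u=G_K+(\text{total time of groups }1,\dots,u)+\big(6(N-u)+1\big)A-1.$$
Visiting the gates and then the groups in order is feasible, so reliable tours visit all sites. Note also that $D_u\ge G_K+c_K$.

**Step 2** – Suppose that a subset of size $h$ has sum $S$. Select the class 2 sites of its groups and the class 3 sites of the other groups. Visit one selected site before each gate, taking class 2 first. Then visit the remaining sites group by group.

The selected class 2 sites take $c_{3h}$, and all selected sites take $c_K$. Every set $X$ of selected sites has $a(X)<(w(X)+1)A$. Hence all deadlines are met. Each gate contributes $L$ to (1), so $\mathrm{OPT}\le(K+1)L$.

**Step 3** – Conversely, suppose that a reliable tour has $C_T<RL$. The argument in Step 1 of Assertion 3 applies. The sets $X_r$ have weight $W_r$ and grow by one site at a time. In particular, the class 2 sites of $X_K$ are exactly those of $X_{3h}$.

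Let $m_u$ be the weight of $X_K$ in group $u$, so that $\sum_u m_u=6N$. By time $D_u$ the tour has completed all gates, all of $X_K$, and groups $1,\dots,u$. This gives $\sum_{v>u}m_v\le6(N-u)$. Summation by parts yields
$$\sum_u(m_u-6)x_u=\sum_{u<N}(m_1+\dots+m_u-6u)(x_u-x_{u+1}),$$
and every term on the right is nonnegative. The left side is at most zero, because $a(X_K)\le c_K$ and $2(J-S)<E$. Since the $x_u$ are distinct, $m_u=6$ for all $u$.

Each group thus contributes either its three class 2 sites or its two class 3 sites. Let $S'$ be the sum of $x_u$ over groups of the first kind. The bound $c_{3h}$ gives $S'\le S$, and the bound $c_K$ gives $J-S'\le J-S$. Therefore $S'=S$.

**Step 4** – Let $\ell$ be the length of the Subset Sum input. Choose an integer $c$ with $c>\theta(c+1)$, and put $\log R=\ell^c$. The construction takes polynomial time, and $\log B=O(\ell^{c+1})$. For large $\ell$ we have $2^{(\log B)^\theta}<R/(K+1)$, so this ratio decides Subset Sum. Q.E.D.

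## 5 Conclusion

The pseudo-polynomial algorithm of Moizumi and Cybenko cannot be extended to minimize expected time unless P = NP. Under Assumption 2, no pseudo-polynomial algorithm even approximates the best tour of maximum success probability within $2^{(\log B)^\theta}$, for any fixed $0\le\theta<1$. Apart from polynomial factors, time $2^{O((\log B)^{2-\theta})}$ suffices for this ratio, and under the same assumption the exponent $2-\theta$ is optimal.

The proof of optimality uses the choice among several sets of sites with maximum success probability. For a prescribed set, our results exclude exact pseudo-polynomial algorithms and polynomial-time approximation within $2^{(\log B)^\theta}$, unless P = NP. Whether a prescribed set can be ordered within a constant factor in pseudo-polynomial time remains open.
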